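\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\vspace{1ex}}

\title{Reversible Pebbling: Trading One Pebble for Twice the Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Vit\'anyi proved that $n$ pebbles win Bennett's reversible pebble game on a line of $2^n-1$ nodes and on no longer line, and that erasures can be traded for pebbles. We derive the impossibility from a single local rule: replace every configuration that uses all the pebbles by the intersection of its two neighbours. This saves one pebble and at most doubles the distance over which pebbles act. The winning strategies come from the opposite exchange. With one more case, the rule shows that $n\ge2$ pebbles and $e\ge1$ erasures win exactly the games of length at most $(e+3)2^{n-2}-1$. The erasure clause of the original theorem is false as printed, by an additive term of two pebbles; we prove the intended clause in optimal form. We also give a short proof of the same authors' time-irreversibility hierarchy, for their universal machine with $O(t\log t)$ simulation time and their exponential time bounds. For all large $n$ it yields an $n$-bit string with $\Omega(n/\log n)$ levels instead of $\sqrt n/2$.
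\end{abstract}

\section{Introduction}

A computer must give off heat when it destroys information \cite{La61}. It can avoid the destruction by keeping intermediate results until it is able to uncompute them \cite{Be73}, but this costs memory and time. Li and Vit\'anyi \cite{LV96} asked for the rates at which these resources can be exchanged for erased bits.

Their main result, Theorem 1 of \cite{LV96}, concerns memory. It is stated for a pebble game in which a pebble stands for a stored checkpoint. The hard part is that $n$ pebbles, moved reversibly, never reach node $2^n$. Our purpose is to give this theorem a simpler proof. The idea is to let a pebble act at distance $r$ instead of distance $1$. A play with $n$ pebbles and range $r$ then turns into a play with $n-1$ pebbles and range $2r$, which gets as far up to a loss of $r$ nodes. When no pebbles are left, the losses add up to $1+2+\cdots+2^{n-1}$.

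\subsection{Outline of the Paper}

{\bf Reversible simulation.} Section~\ref{sect.sim} proves the space-irreversibility trade-off, Theorem~\ref{theo.space}, from the rules of the game alone. Lemma~\ref{lem.lower} gives the impossibility, and Lemma~\ref{lem.double} gives the strategies, both with and without erasures.

{\bf A correction.} Part (ii) of the theorem in \cite{LV96} says that, for odd $e$, allowing $e$ erasures reduces the number of pebbles from $n$ to $n-\log(e+1)$. (Logarithms are binary.) This cannot hold: for $n=2$ and $e=1$ it would have a single pebble reach node $3$. The proof given there arrives at $n+2-\log(e+1)$, and so does the corollary drawn from it. We obtain $n+2-\log(e+3)$, rounded up, provided at least two pebbles remain.

{\bf Exact trade-off.} Section~\ref{sect.exact} shows that this last bound is best possible. That section is not needed for Theorem~\ref{theo.space}.

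{\bf Time-irreversibility hierarchy.} Section~\ref{sect.time} is independent of the pebble game. It reproves the companion trade-off for time, Theorem 4 of \cite{LV96} and its corollary, in the same machine model and with more levels. One lexicographically first string takes the place of the original block-by-block construction.

\subsection{Previous Work}

The game and its recursive strategy are due to Bennett \cite{Be89}. The impossibility proof in \cite{LV96} divides the line into regions of decreasing size and argues that each must retain a pebble. The shorter proofs known to us are of two kinds.

The first kind studies the reachable configurations. Li, Tromp and Vit\'anyi \cite{LTV98} use Bennett's strategy to remove a pebble that has another within distance $2^f$ to its left, where $f$ pebbles are free. They introduce weakly and strongly solvable configurations, and prove the two notions equal by moving one removal to the front of a whole removal order. This is the closest earlier work: changing the order of moves, and paying with a doubled distance, are ideas found there. The bound was also proved for the East model of statistical physics \cite{CDG01}; a recent account \cite[Proposition 4.6]{HT24} uses two nested inductions.

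The second kind cuts the line in two. In the shortest version we know, one takes the last time the right half is empty before the target is reached, and asks whether the left half is ever empty afterwards. If it is not, induction applies to the right half; if it is, induction applies to the left half with time reversed. Related decompositions occur in \cite{Kn95,Ma17}, and the equivalence of games in \cite{Ch13} turns the bound into a binary search.

The proof of Lemma~\ref{lem.lower} looks at only three consecutive configurations, and uses its induction hypothesis once. It needs no description of the reachable configurations and no appeal to Bennett's strategy. Nor does it cut the line, select special times, or reverse time. For the last reason it carries over to plays with erasures. Removing peaks from a path is itself an old device of rewriting theory \cite{Ne42}.

On the side of strategies, Lemma~\ref{lem.double} is Bennett's recursion applied at the finest scale; compare \cite[Lemma 2.1]{Yo26}. Erasing one checkpoint per block of $2^{n-2}$ nodes is the method of \cite{LTV98}, which repairs an error in the erasure lemma of \cite{LV96}. Thumann and Soloveichik \cite{TS26} give an exact recurrence for a game with priced moves and erasures that ends with only the last node pebbled. Their results already show that $2^{n-2}$ nodes per erasure is the optimal long-run rate. Section~\ref{sect.exact} contributes a short derivation and the exact value for the game of \cite{LV96}.

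The device of Section~\ref{sect.time}, taking the first string outside a family of small sets, is borrowed from the construction of strings with a prescribed structure function \cite{VV04,VS16}.

\section{Reversible Simulation}\label{sect.sim}

The game of length $T$ is played on nodes $1,\ldots,T$. An extra node $0$ counts as always pebbled, and its pebble is not charged. The rules are these.

\begin{enumerate}
\item Play starts with nodes $1,\ldots,T$ empty.
\item A \emph{move} puts a pebble on node $i$ or takes it off, and requires node $i-1$ to be pebbled. Taking a pebble off without this condition is an \emph{erasure}.
\item The game is won by pebbling node $T$ at some time and ending with nodes $1,\ldots,T$ empty.
\end{enumerate}

A strategy \emph{with $n$ pebbles and $e$ erasures} never has more than $n$ pebbles on the line and makes at most $e$ erasures. A winning strategy also wins every shorter game, by ignoring the surplus nodes.

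A \emph{configuration} is the set of pebbled positive nodes. We write $X+a$ and $X-a$ for adding and deleting node $a$.

\begin{definition}\rm
Let $r\ge1$ be an integer. An \emph{$r$-support} of node $a$ is a pebbled node $s$, possibly $0$, with $a-r\le s<a$. An \emph{$r$-move} pebbles or unpebbles a node that has an $r$-support. An \emph{$r$-play} is a finite sequence of $r$-moves that starts and ends with the empty configuration. Its \emph{reach} is the largest node that is ever pebbled, or $0$ if there is no move.
\end{definition}

The moves of the original game are the $1$-moves.

\begin{lemma}\label{lem.lower}
An $r$-play with at most $n$ pebbles has reach at most $(2^n-1)r$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $r$ at once. The case $n=0$ is clear. For $n\ge1$, every occurrence of a configuration $P$ with $n$ pebbles is entered by adding a node $a$ and left by deleting a node $b$. At each such occurrence make the replacement
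\begin{equation}\label{eq.rule}
P-a,\;\; P,\;\; P-b \qquad\longrightarrow\qquad P-a,\;\; P-a-b,\;\; P-b .
\end{equation}
If $a=b$, the three new terms coincide and we keep one. If $a\ne b$, both $a$ and $b$ have $r$-supports in $P$. The support of the smaller node survives in $P-a-b$. The support of the larger node survives too, unless it is the smaller node, whose own support is then within distance $2r$ of the larger. So both new steps are $2r$-moves.

The result is a $2r$-play with at most $n-1$ pebbles. The reach has dropped by at most $r$, because $P-a$ is kept and $a$ has an $r$-support in it. Hence the original reach is at most $r+(2^{n-1}-1)2r=(2^n-1)r$.
\end{proof}

For example, the rule turns the $1$-play
\[ \emptyset,\ \{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{2\},\ \{1,2\},\ \{1\},\ \emptyset \]
into the $2$-play $\emptyset,\{1\},\emptyset,\{2\},\emptyset,\{1\},\emptyset$. For the strategies we make the opposite exchange, and spend one pebble to double the distances.

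\begin{lemma}\label{lem.double}
If $n$ pebbles and $e$ erasures win the game of length $T\ge0$, then $n+1$ pebbles and $e$ erasures win the game of length $2T+1$.
\end{lemma}

\begin{proof}
Play the given strategy on the even nodes, with $2i$ in the role of $i$. For a move on $i$, put the spare pebble on $2i-1$, make the move on $2i$, and take the spare pebble back. This is legal because $2i-2$ is pebbled. For an erasure on $i$, erase $2i$. At one moment when $2T$ is pebbled and the spare pebble is free, put the spare pebble on $2T+1$ and take it back.
\end{proof}

\begin{theorem}[Space-irreversibility trade-off]\label{theo.space}
(i) The game of length $T$ can be won with $n$ pebbles and no erasures if and only if $T\le2^n-1$. In particular, for $n\ge1$, length $2^n-1$ can be won with $n$ pebbles but not with $n-1$.

(ii) For $p\ge2$ and $e\ge1$, the game of length $(e+3)2^{p-2}-1$ can be won with $p$ pebbles and $e$ erasures. Hence a game that can be won with $n$ pebbles and no erasures can be won with $e\ge1$ erasures and
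\[ \max\{2,\ \lceil n+2-\log(e+3)\rceil\} \]
pebbles.
\end{theorem}

\begin{proof}
(i) Necessity is Lemma~\ref{lem.lower} with $r=1$. For sufficiency, start from the game of length $0$, which needs no pebbles. Each application of Lemma~\ref{lem.double} adds one pebble and doubles $T+1$.

(ii) Two pebbles and $e$ erasures win length $e+2$, as follows. Pebble $1$ and $2$, and unpebble $1$. For $i=2,\ldots,e$, pebble $i+1$ and erase $i$. Then pebble and unpebble $e+2$, and erase $e+1$. Now apply Lemma~\ref{lem.double} $p-2$ times. The last assertion follows from (i), since the stated number $p$ of pebbles satisfies $(e+3)2^{p-2}\ge2^n$.
\end{proof}

At least two pebbles are needed in (ii) as soon as $T\ge2$, because a single pebble never gets beyond node $1$.

\section{Exact Trade-off}\label{sect.exact}

We now apply rule (\ref{eq.rule}) to plays with erasures. At range $r$, an erasure is a removal that is not an $r$-move. The only new difficulty is an erased pebble that was the support of another.

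\begin{lemma}\label{lem.erase}
Consider a finite sequence of $r$-moves and at most $e$ erasures that starts from the empty configuration, ends anywhere, and uses at most $n$ pebbles. Its reach is at most $(2^n-1+e2^{n-2})r$.
\end{lemma}

\begin{proof}
We use induction on $n+e$, for all $r$ at once. The case $n=0$ is clear, so let $n\ge1$.

\emph{Case 1: some pebble $b$ is erased while it is an $r$-support of a pebble $a$.} Then $n\ge2$. Contract the interval $[b,a]$ to one node throughout the sequence. That is, replace each configuration $X$ by $\phi(X)$, where
\[
\phi(i)=\begin{cases} i & \text{if } i\le b,\\ b & \text{if } b\le i\le a,\\ i-(a-b) & \text{if } i\ge a.\end{cases}
\]
The map $\phi$ is nondecreasing, increases no distance, and sends only $0$ to $0$. A step between $X$ and $X+c$ becomes either a repetition, which we delete, or a step between $\phi(X)$ and $\phi(X)+\phi(c)$. In the latter case $\phi(c)\notin\phi(X)\cup\{0\}$, so the image of an $r$-support of $c$ is an $r$-support of $\phi(c)$. Thus no erasure is created, while the chosen erasure disappears because $\phi(a)=\phi(b)$. The reach drops by at most $a-b\le r\le2^{n-2}r$, and the bound for $n$ and $e-1$ gives the result.

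\emph{Case 2: there is no such erasure.} Drop the last configuration if it has $n$ pebbles, and apply (\ref{eq.rule}) to all other configurations with $n$ pebbles. If $b$ was removed by an $r$-move, the proof of Lemma~\ref{lem.lower} applies unchanged. If $b$ was erased, then $b$ was not an $r$-support of $a$, so we may erase $b$ first and then pebble $a$. We obtain a sequence of $2r$-moves and at most $e$ erasures that uses at most $n-1$ pebbles. As before, the reach drops by at most $r$. It was therefore at most
\[ r+(2^{n-1}-1+e2^{n-3})2r=(2^n-1+e2^{n-2})r . \]
\end{proof}

\begin{theorem}[Exact space-irreversibility trade-off]\label{theo.exact}
For $n\ge2$ and $e\ge1$, the game of length $T$ can be won with $n$ pebbles and $e$ erasures if and only if $T\le(e+3)2^{n-2}-1$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{theo.space}(ii). For necessity, take a winning strategy and a moment at which $T$ is pebbled. If no erasure comes after this moment, the rest of the strategy, read backwards, reaches $T$ from the empty configuration without erasures. Otherwise at most $e-1$ erasures come before it. In both cases Lemma~\ref{lem.erase} gives
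\[ T\le2^n-1+(e-1)2^{n-2}=(e+3)2^{n-2}-1 . \]
\end{proof}

\begin{corollary}
For $1\le k\le n-2$, the least number of erasures with which $n-k$ pebbles win the game of length $2^n-1$ is $2^{k+2}-3$.
\end{corollary}

In a simulation that follows the game, with checkpoints of $S$ bits, saving $kS$ bits of checkpoint storage therefore costs exactly $(2^{k+2}-3)S$ erased bits in this range of $k$. The upper bound stated in \cite{LV96} is $(2^{k+2}-1)S$.

\section{Trade-off Hierarchy}\label{sect.time}

We use the machine model of \cite{LV96}. Let $UR$ be the reference universal reversible Turing machine, and let $\langle\cdot,\cdot\rangle$ be a pairing function that can be computed and inverted in polynomial time.

\begin{definition}\rm
The \emph{irreversibility cost} $E^t(x,y)$ is the least value of $|p|+|q|$ such that $UR$ turns $\langle x,p\rangle$ into $\langle y,q\rangle$ within $t(|x|)$ steps.
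\end{definition}

Here $p$ is the supplied information and $q$ is the garbage to be erased. We rely on three standard properties of the model, as does the original proof.

\begin{description}
\item[(a)] The output of $UR$ determines its halting configuration, from which the computation can be retraced step by step. Retracing stops at the start state, which is never re-entered. In particular, $UR$ is one-to-one.
\item[(b)] Suppose a fixed reversible machine turns $\langle x,p\rangle$ into $\langle y,q\rangle$ in $s$ steps. Then $UR$ takes $x$ to $y$ at cost $|p|+|q|+O(1)$, in time $O(s\log s)$ plus a polynomial in the lengths of the four strings.
\item[(c)] For multitape machines $F$ and $G$ there is a reversible machine with the following property \cite{Be73,Be89}. Whenever $F(u)=v$ and $G(v)=u$, each within $s\ge|u|+|v|$ steps, it turns $u$ into $v$ in $O(s)$ steps and leaves nothing else behind.
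\end{description}

\begin{theorem}[Time-irreversibility hierarchy]\label{theo.time}
Let $UR$ be as above, fix a string $y$, and let $t_k(n)=2^{kn}$. For every sufficiently large $n$ there is a string $x$ of length $n$ such that
\[ E^{t_1}(x,y)>E^{t_2}(x,y)>\cdots>E^{t_m}(x,y), \qquad m=\left\lfloor\frac{n}{9\lceil\log n\rceil}\right\rfloor . \]
\end{theorem}

\begin{proof}
Put $b=9\lceil\log n\rceil$ and write $t_k$ for $t_k(n)$. For $1\le k\le m$ let
\[ A_k=\{z\in\{0,1\}^n : E^{t_k}(z,y)<n-kb\}. \]
By (a), the garbage $q$ determines $z$. Hence $|A_k|<2^{n-kb}$, and
\begin{equation}\label{eq.count}
|A_k\cup\cdots\cup A_m|<2^{n-kb+1}.
\end{equation}
Taking $k=1$, we see that some string of length $n$ lies in none of the sets. Let $x$ be the lexicographically first one. By this choice $E^{t_k}(x,y)\ge n-kb$ for every $k$, so the theorem follows from the next claim.

\begin{claim}
For $2\le k\le m$ we have $E^{t_k}(x,y)<n-(k-1)b$.
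\end{claim}

Let $L$ be the lexicographic list of the $n$-bit strings outside $A_1\cup\cdots\cup A_{k-1}$. It contains $x$, and all entries before $x$ lie in $A_k\cup\cdots\cup A_m$. By (\ref{eq.count}), their number can be written as a string $i$ of $n-kb+1$ bits. Let $p$ be a self-delimiting code for $n$ and $k$, with $|p|\le4\log n+O(1)$.

The list $L$ can be computed from $p$. For each $j<k$ and each $q$ with $|q|<n-jb$, retrace $UR$ from the output $\langle y,q\rangle$ for at most $t_j$ steps. Strike out $z$ if this ends at an input $\langle z,p'\rangle$ with $|z|=n$ and $|p'|+|q|<n-jb$. Including the sorting of the strings struck out, the time is
\[ s=O\Big(\sum_{j<k}2^{n-jb}t_j\Big)+2^nn^{O(1)}=O(t_k2^{-b})=O(t_k/n^9), \]
where we used $k\ge2$.

Thus one fixed machine takes $\langle x,p\rangle$ to $\langle y,pi\rangle$ by finding the position of $x$ in $L$, and another goes back by looking up position $i$. Both run in time $O(s)$, and both depend only on $y$ and $UR$. Apply (c) and then (b). Since $\log t_k\le n^2$, the machine $UR$ takes $x$ to $y$ in $O(t_k/n^7)$ steps, which is at most $t_k$ for large $n$. The cost is at most
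\[ 2|p|+|i|+O(1)\le n-kb+8\log n+O(1)<n-(k-1)b . \]
All implied constants are independent of $n$ and $k$. This proves the claim and the theorem.
\end{proof}

Since $m\ge\sqrt n/2$ for large $n$, this contains Theorem 4 of \cite{LV96}, where $y$ is the empty string, and its corollary for general $y$.

\begin{thebibliography}{99}

\bibitem[Bennett, 1973]{Be73}
C.H. Bennett, Logical reversibility of computation, {\em IBM J. Res. Develop.}, 17(1973), 525--532.

\bibitem[Bennett, 1989]{Be89}
C.H. Bennett, Time/space trade-offs for reversible computation, {\em SIAM J. Comput.}, 18(1989), 766--776.

\bibitem[Chan, 2013]{Ch13}
S.M. Chan, Just a pebble game, {\em Proc. 28th IEEE Conference on Computational Complexity}, 2013, 133--143.

\bibitem[Chung et al., 2001]{CDG01}
F. Chung, P. Diaconis and R. Graham, Combinatorics for the East model, {\em Adv. Appl. Math.}, 27(2001), 192--206.

\bibitem[Hartarsky and Toninelli, 2024]{HT24}
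I. Hartarsky and C. Toninelli, {\em Kinetically Constrained Models}, arXiv:2412.13634.

\bibitem[Knill, 1995]{Kn95}
E. Knill, An analysis of Bennett's pebble game, Report LAUR-95-2258, Los Alamos National Laboratory, 1995; arXiv:math/9508218.

\bibitem[Landauer, 1961]{La61}
R. Landauer, Irreversibility and heat generation in the computing process, {\em IBM J. Res. Develop.}, 5(1961), 183--191.

\bibitem[Li et al., 1998]{LTV98}
M. Li, J. Tromp and P. Vit\'anyi, Reversible simulation of irreversible computation, {\em Physica D}, 120(1998), 168--176; arXiv:quant-ph/9703009.

\bibitem[Li and Vit\'anyi, 1996]{LV96}
M. Li and P. Vit\'anyi, Reversibility and adiabatic computation: trading time and space for energy, {\em Proc. Royal Society London A}, 452(1996), 769--789; arXiv:quant-ph/9703022.

\bibitem[Mar\^ech\'e, 2017]{Ma17}
L. Mar\^ech\'e, Combinatorics for general kinetically constrained spin models, arXiv:1707.06924.

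\bibitem[Newman, 1942]{Ne42}
M.H.A. Newman, On theories with a combinatorial definition of ``equivalence'', {\em Ann. of Math.}, 43(1942), 223--243.

\bibitem[Thumann and Soloveichik, 2026]{TS26}
M.C. Thumann and D. Soloveichik, Energy-optimal scheduling for clocked reversible computing, arXiv:2610.24435.

\bibitem[Vereshchagin and Shen, 2016]{VS16}
N. Vereshchagin and A. Shen, Algorithmic statistics: forty years later, arXiv:1607.08077.

\bibitem[Vereshchagin and Vit\'anyi, 2004]{VV04}
N. Vereshchagin and P. Vit\'anyi, Kolmogorov's structure functions and model selection, {\em IEEE Trans. Inform. Theory}, 50(2004), 3265--3290.

\bibitem[Yokoyama, 2026]{Yo26}
T. Yokoyama, The exact growth rate of space-optimal reversible pebbling on chains, arXiv:2609.15062.

\end{thebibliography}

\end{document}
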